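# Individual secrecy in Latin-square two-way wiretap channels: non-adaptive capacity regions at low noise and the role of the abelianization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users exchange messages over a channel that combines their inputs by a Latin square of order $q$. Each message must separately be hidden from an eavesdropper, who may be noiseless. For non-adaptive codes we determine the individual secrecy capacity region in two settings, each under an explicit condition that holds when the users' noise is small. The first has erasure noise, an arbitrary Latin square, and an eavesdropper at least as strong as both users. The region depends on the square only through $q$ and the order of its abelianization $A$. With a small erasure probability $\varepsilon$ and a noiseless eavesdropper, the largest equal rate is $\frac{1-\varepsilon}{1+\varepsilon}(\log q+\varepsilon\log|A|)$. The second has trivial $A$, one symmetric channel for both users, and any symmetric channel for the eavesdropper. There random coding with channel prefixing is optimal. We also show, at every erasure level, that individual secrecy against a strictly stronger eavesdropper costs no rate if and only if the two links are equal and the square is an abelian group table. The converses rest on a new entropy inequality for products of independent vectors.

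## I. Introduction

Information-theoretic secrecy began with the one-way wiretap channel [1], [2], where the receiver needs some advantage over the eavesdropper. In Shannon's two-way channel [3], interference supplies such an advantage: each user can cancel its own signal, and an outsider cannot. Achievable regions for the two-way wiretap channel were found in [4]–[6], and outer bounds in [7]. These works require *joint secrecy*, which hides the pair of messages.

Qi, Dai and Tang [8] proposed *individual secrecy* for this channel, which hides each message separately. They gave inner and outer bounds for non-adaptive codes, and observed that on the modulo-2 channel individual secrecy can cost no rate at all. Hayashi and Chen [9] showed that it is free on finite-field additive channels when the eavesdropper is noisier than the users. They also identified an obstacle to further converses: the usual single-letterization destroys the independence of the two inputs. Later work treats adaptive codes and other secrecy criteria [10].

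The case that motivated [8] is an eavesdropper who is *stronger* than the users. Random codes then lose rate, while a linear code used by both users reveals only the sum of the messages [11], [12]. A converse must therefore bound what every structured code can gain. Zamir [13] argued from examples that such gains depend on the commutativity of the channel operation, and asked that this be quantified.

We study the channels whose inputs combine by a Latin square, that is, by any operation on a finite set that both users can cancel. All results concern non-adaptive codes, as in [8].

1. For erasure noise we find the capacity region for every Latin square, when the eavesdropper's reception probability is at least the users' and exceeds them by at most an explicit factor (Theorem 1). This covers a noiseless eavesdropper when erasures are rare. The algebraic gain is governed exactly by the abelianization.
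2. With no limit on that factor, we decide when individual secrecy is free on the erasure channel (Corollary 1).
3. For squares with trivial abelianization, which are almost all Latin squares, we find the region under general symmetric noise, when the users share a sufficiently clean channel law (Theorem 2). The scheme of [8], with coded time sharing, is optimal.

The main tool is an entropy inequality that holds at every block length (Theorem 3). Its proof uses independence once, in an $L^2$ estimate, and then single-letterizes each input separately. This avoids the obstacle noted in [9].

Several ingredients have precedents. Layering algebraic and random codes goes back to Ahlswede and Han [14]. The mixing estimate for groups is Gowers's [15]. Eberhard, Manners and Mrazović [16] treat powers of Latin squares under a spectral hypothesis, and Bhangale, Khot and Minzer [17] prove related decay in the absence of abelian embeddings. Comparing noise with erasures follows Samorodnitsky [18], and the type exponent in Appendix B appears in Rényi resolvability [19]. To our knowledge, Theorem 3 and the individual secrecy converses derived from it are new.

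Section II gives the model, Section III the results, and Section IV examples. Section V concludes, and the proofs follow in the appendices.

## II. System Model

Logarithms are natural, and $u$ denotes a uniform distribution. For $T\subseteq[n]$, $X_T$ is the restriction of a vector $X$ to $T$. A *random set of density $r$* contains each index independently with probability $r$, independently of the messages and inputs.

Let $Q$ have $q\ge2$ elements. Let $\circ$ be a Latin square on $Q$: all *translations* $x\mapsto x\circ y$ and $x\mapsto y\circ x$ are bijections. After relabeling the two input alphabets, we may assume that $\circ$ has an identity element $1$. Associativity is not assumed. On vectors, $\circ$ acts coordinatewise.

The users send $X_1,X_2\in Q$. User 1, user 2 and the eavesdropper receive $Y_1,Y_2,Z$, the outputs of finite memoryless channels with the common input
$$S=X_1\circ X_2 .$$
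The modulo-2 channel of [8] is the case $Q=\mathbb Z_2$.

A code of length $n$ consists of:

- independent uniform messages $M_1,M_2$;
- two stochastic encoders $M_i\mapsto X_i^n$, with independent private randomness;
- two decoders, which estimate $M_i$ from $(X_j^n,Y_j^n)$, $j\ne i$.

**Definition 1.** A pair $(R_1,R_2)$ is achievable under individual secrecy if there are codes with $H(M_i)/n\to R_i$, vanishing error probabilities, and $I(M_i;Z^n)=o(n)$ for $i=1,2$. The closure of the set of such pairs is $\mathcal C_{\rm ind}$. Requiring $I(M_1M_2;Z^n)=o(n)$ instead defines $\mathcal C_{\rm joint}$.

Our codes have vanishing unnormalized leakage, so all regions below are also the strong secrecy regions.

**Lemma 1.** *Individual secrecy implies $I(M_1M_2;Z^n)\le n\min\{R_1,R_2\}+o(n)$.*

*Proof.* For $j\neq i$, $I(M_1M_2;Z^n)\le I(M_i;Z^n)+H(M_j)$. ∎

## III. Individual Secrecy of the Latin-Square Two-Way Wiretap Channel

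### A. The abelianization and the mixing constant

A *character* is a map $\chi$ from $Q$ to the unit circle with $\chi(x\circ y)=\chi(x)\chi(y)$. A nontrivial character has mean zero, so the characters are orthonormal and form a finite abelian group. Its dual group $A$, written additively, is the *abelianization*. Evaluation gives a surjection $\pi:Q\to A$ with
$$\pi(x\circ y)=\pi(x)+\pi(y).$$
Translations permute the fibers of $\pi$, so the fibers have equal size. For a group, $A=Q/[Q,Q]$. We have $|A|=q$ exactly when $Q$ is an abelian group. We call $Q$ *perfect* if $|A|=1$.

All norms are $L^2$ norms under the uniform measure. The characters span the functions of $\pi(x)$. Let $\mathcal N\subset L^2(Q)$ be their orthogonal complement.

**Definition 2.** A number $\theta\in(0,1)$ is a *mixing constant* if, for all $k$, all $F,G\in L^2(Q^k)$ and all $h\in\mathcal N^{\otimes k}$,
$$|\mathbb E_{x,y}F(x)G(y)h(x\circ y)|\le\theta^k\|F\|\|G\|\|h\|. \tag{1}$$

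**Lemma 2.** *Every Latin square has a mixing constant, computable from the norm of one matrix of order at most $q^2$. For a nonabelian group one may take $\theta=d^{-1/2}$, where $d$ is the least dimension greater than one of an irreducible representation.*

*Proof.* See Appendix A. ∎

Fix a mixing constant and put
$$\varepsilon_0=\frac{q\log\frac{q}{1-\theta+\theta q}-(1-\theta)(q-1)}{q\log q-q+1}\in(0,1). \tag{2}$$
For an abelian group $\mathcal N=0$, so every $\theta$ qualifies and $\varepsilon_0$ can be taken arbitrarily close to $1$.

### B. The secrecy capacity region with erasure noise

Suppose that each terminal receives either $S$ or an erasure. The receiver of $M_i$ gets $S$ with probability $a_i$, and the eavesdropper with probability $b$. Define
$$\sigma=\frac{R_1}{a_1}+\frac{R_2}{a_2}-\log q .$$

**Theorem 1.** *Let $0<a_2\le a_1\le b\le1$. Every nonnegative pair satisfying*
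$$\min\{R_1,R_2\}\ \ge\ \max\{a_1\sigma,\ b\sigma-(b-a_1)\log|A|\} \tag{3}$$
*belongs to $\mathcal C_{\rm ind}$. If $a_2\ge(1-\varepsilon_0)b$, these pairs are all of $\mathcal C_{\rm ind}$. With or without this last condition, $\mathcal C_{\rm joint}$ consists of the nonnegative pairs with $\sigma\le0$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The quantity $\sigma$ measures how far the two transmissions overlap. Each unit of overlap leaks $a_1$ about the message pair as long as the overlap fits in the abelianization, and $b$ afterwards. The smaller message must cover the total leakage. Joint secrecy allows no overlap, so it does not depend on the algebra.

Without secrecy, the capacity region is the rectangle with corner $(a_1\log q,a_2\log q)$.

**Corollary 1.** *For all $0<a_2\le a_1\le b\le1$, this corner lies in $\mathcal C_{\rm ind}$ if and only if $a_1=a_2$ and either $b=a_1$ or $Q$ is an abelian group.*

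*Proof.* See Appendix C. ∎

### C. The secrecy capacity region with symmetric noise

Call a channel $W$ on $Q$ *symmetric* if each translation $\tau$ has an output permutation $\tau'$ with $W(\tau'y|\tau s)=W(y|s)$. The $q$-ary symmetric channels, with or without erasures, are symmetric for every Latin square. So is additive noise on an abelian group.

For a channel $W$ and a distribution $P$ on $Q^n$, write
$$D_W(P)=D(PW^n\|uW^n).$$
Let both users have the symmetric channel $W$, of capacity $C$, and let the eavesdropper have the symmetric channel $V$. With $p\ne u$ ranging over distributions on $Q$, put
$$a(W)=\inf_p\frac{D_W(p)}{D(p\|u)},\qquad b(V)=\sup_p\frac{D_V(p)}{D(p\|u)}\le1 .$$
For $0\le t\le C$ define, in the manner of [20],
$$\Phi(t)=\min\{I(U;Z):\ U-S-(Y,Z),\ S\sim u,\ I(U;Y)=t\},$$
where $Y$ and $Z$ are the outputs of $W$ and $V$.

**Theorem 2.**

1. *If $Q$ is perfect and $a(W)\ge(1-\varepsilon_0)b(V)$, then*
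$$\mathcal C_{\rm ind}=\big\{(R_1,R_2)\in[0,C]^2:\ \min\{R_1,R_2\}\ge\Phi\big((R_1+R_2-C)^+\big)\big\}. \tag{4}$$
2. *If $Q$ is the additive group of a finite field, then $\mathcal C_{\rm ind}=[0,C]^2$.*
3. *If $W$ is a degraded version of $V$, then for every $Q$, $\mathcal C_{\rm joint}$ is the triangle $R_1+R_2\le C$.*

*Proof.* See Appendix D. ∎

Part 2 is the familiar linear-code argument, included for contrast. When $a(W)\ge1-\varepsilon_0$, part 1 covers every symmetric eavesdropper, with no degradedness assumption. For prime $q$, every square is either perfect or $\mathbb Z_q$, since $|A|$ divides $q$.

**Remark 2.** Almost all Latin squares are perfect. There are $L(q)=((1+o(1))q/e^2)^{q^2}$ squares of order $q$ [21]. An imperfect one splits into $p^2$ subsquares of order $q/p$ for some prime $p$, which leaves at most $(q!)^3L(q/p)^{p^2}$ choices. The sum over $p$ is $o(L(q))$, by the asymptotic formula for $p\le7$ and by $L(k)\le k^{k^2}$ for $p\geq 11$.

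### D. The entropy inequality behind the outer bounds

For a random $X\in Q^n$ and a random set $T$ of density $r$, let
$$\Delta_r(X)=rn\log q-H(X_T|T).$$
This equals $D_{E_r}(P_X)$, where $E_r$ is the erasure channel with reception probability $r$. It is nonnegative, nondecreasing in $r$, and invariant under coordinatewise translations.

**Theorem 3.** *Let $X_1,X_2\in Q^n$ be independent, let $0<b\le1$, and let $(1-\varepsilon_0)b\le a_1,a_2\le b$. Then*
$$\Delta_b(X_1\circ X_2)\le\Delta_{a_1}(X_1)+\Delta_{a_2}(X_2)+n(b-a_1)\log|A|. \tag{5}$$

*Proof.* See Appendix B. ∎

Thus, if two codes look uniform to the users, their product can show the eavesdropper no more redundancy than a common group code in $A$ would.

## IV. Group Channels and $q$-ary Symmetric Channels

### A. Group channels with erasures

Take $b=1$ and $a_1=a_2=1-\varepsilon$. For $\varepsilon\le\varepsilon_0$, Theorem 1 gives the largest equal rate
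$$R=\frac{1-\varepsilon}{1+\varepsilon}\,(\log q+\varepsilon\log|A|). \tag{6}$$

For the symmetric group $S_3$, $d=2$ and $\varepsilon_0>0.037$. At $\varepsilon=0.03$, (6) is $2.463$ bits, against $2.507$ bits for $\mathbb Z_6$. The two channels have the same ordinary capacity region and the same joint secrecy region. For the perfect groups $\mathrm{PSL}_2(p)$, $p\ge5$, the bound $d\ge(p-1)/2$ gives $\varepsilon_0\to1/6$ as $p\to\infty$.

A restriction on $\varepsilon$ is necessary. The dihedral group of order $q=2p$, $p$ odd, has $|A|=2$. Using only its cyclic subgroup achieves $(1-\varepsilon)\log p$, which exceeds (6) once $\varepsilon\log(p/2)>\log2$. Here (2) has order $1/\log q$, so our range is optimal for this family up to a constant factor.

### B. The $q$-ary symmetric channel

Let $W$ replace its input by a uniform symbol with probability $\gamma\in(0,1)$. Appendix D shows that $a(W)\ge1-\gamma\log(e/\gamma)$. Hence (4) holds for every perfect square and every symmetric eavesdropper whenever $\gamma\log(e/\gamma)\le\varepsilon_0$.

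### C. The modulo-2 channel

Theorem 2 of [8] asserts that individual secrecy is free for all three crossover probabilities. Our Theorem 2 confirms this when the users' crossover probabilities agree, but it fails in general.

Let $Y_2=Z=S$, and let $Y_1$ have crossover probability $\eta\in(0,\frac12)$. Work in bits, and suppose $(R_1,R_2)=(1,1-h(\eta))$. Reliability of $M_1$ forces $H(X_1^n)=n-o(n)$ and $H(X_1^n|M_1)=o(n)$. Reliability of $M_2$ forces $H(Y_1^n|X_1^n,M_2)\le nh(\eta)+o(n)$, so $H(X_2^n|M_2)=o(n)$ by Mrs. Gerber's lemma [22]. Then $I(M_1M_2;Z^n)=n-o(n)$, contradicting Lemma 1.

## V. Conclusion

Under the stated noise conditions, we found the non-adaptive individual secrecy capacity region for all Latin squares with erasures, and for perfect squares with symmetric noise. In the first case the abelianization accounts for the whole gain of structured codes, and in the second there is no such gain. Nonabelian squares outside these noise ranges, general noise with $1<|A|<q$, and adaptive codes remain open.

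## Appendix A. Proof of Lemma 2

Write $xy$ for $x\circ y$. Two applications of Cauchy–Schwarz bound the fourth power of the left side of (1) by
$$\|F\|^4\|G\|^4\ \mathbb E\,h(xy)h(x'y')\overline{h(x'y)h(xy')}. \tag{7}$$
Define isometries $J_1,J_2:L^2(Q^2)\to L^2(Q^4)$ by
$$J_1\Psi=\Psi(xy,x'y'),\qquad J_2\Psi=\Psi(x'y,xy').$$
Let $\kappa\le1$ be the norm of the compression of $J_2^*J_1$ to $\mathcal N\otimes\mathcal N$. Since $h\otimes h\in(\mathcal N\otimes\mathcal N)^{\otimes k}$, the expectation in (7) is at most $\kappa^k\|h\|^4$. Any positive $\theta\in[\kappa^{1/4},1)$ therefore works, and it remains to show $\kappa<1$.

Suppose $\kappa=1$. Then $J_1\Psi=J_2\Psi'$ for some nonzero $\Psi,\Psi'\in\mathcal N\otimes\mathcal N$. Setting $x=x'$ gives $\Psi=\Psi'$, so
$$\Psi(xy,x'y')=\Psi(x'y,xy')\quad\text{for all }x,x',y,y'. \tag{8}$$
Setting $y=y'=1$ shows that $\Psi$ is symmetric. Put $\psi_w=\Psi(\cdot,w)\in\mathcal N$ and $(\tau_y\psi)(x)=\psi(xy)$. Setting $y'=1$ in (8) gives $\tau_y\psi_w=\psi_{wy}$, so the span of the $\psi_w$ is invariant under every $\tau_y$. Moreover,
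$$(\tau_y\tau_{y'}\psi_w)(x)=\Psi(xy,wy')=\Psi(xy',wy)=(\tau_{y'}\tau_y\psi_w)(x).$$
The unitaries $\tau_y$ thus commute on this nonzero span and have a common eigenvector $g\in\mathcal N$, say $g(xy)=\chi(y)g(x)$. Setting $x=1$ gives $g=g(1)\chi$. So $\chi$ is a character lying in $\mathcal N$, a contradiction.

For a group, expand (1) in irreducible representations $\rho$ of $Q^k$. Only those of dimension $d_\rho\ge d^k$ occur in $h$, and Parseval gives $\|\hat F(\rho)\|_{HS}\le d_\rho^{-1/2}\|F\|$. The left side of (1) is then at most
$$d^{-k/2}\|F\|\sum_\rho d_\rho\|\hat G(\rho)\|_{HS}\|\widehat{\bar h}(\rho)\|_{HS}\le d^{-k/2}\|F\|\|G\|\|h\|.\qquad∎$$

## Appendix B. Proof of Theorem 3

Let $\rho$ denote either $\pi$ or the constant map $0$. The channel $E_r^\rho$ outputs $x$ with probability $r$, and otherwise an erasure flag together with $\rho(x)$. Thus $E_r^0=E_r$. Let $\Pi_\rho$ be conditional expectation given $\rho$ under $u$, and let $K_\rho=\theta I+(1-\theta)\Pi_\rho$.

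### A. An inequality of order two

Write $D_2(P\|P')=\log\sum P^2/P'$. If $P$ has density $f$ with respect to $u$ on $Q^n$, summing over erasure patterns gives
$$\Lambda_\rho(P):=D_2\big(P(E_\theta^\rho)^n\,\|\,u(E_\theta^\rho)^n\big)=\log\langle f,K_\rho^{\otimes n}f\rangle .$$
We claim that for independent $X_1,X_2$ of any length,
$$D_2(P_{X_1\circ X_2}\|u)\le\Lambda_\pi(P_{X_1})+\Lambda_0(P_{X_2}). \tag{9}$$

Define $F*G=\mathbb E_yG(y)\tau_y^{-1}F$, so that $\mathbb E[(F*G)h]=\mathbb E F(x)G(y)h(x\circ y)$. If $f_i$ is the density of $X_i$, then $f_1*f_2$ is the density of $X_1\circ X_2$. Each $\tau_y$ is unitary and multiplies characters by scalars, so it preserves $\mathcal N$. For $F\in\mathcal N^{\otimes k}$ we therefore have $F*G\in\mathcal N^{\otimes k}$. Taking $h=\overline{F*G}$ in (1) gives $\|F*G\|\le\theta^k\|F\|\|G\|$.

Decompose $f_1$ orthogonally as
$$f_1=\sum_{J\subseteq[n]}\sum_\chi F_{J,\chi}\otimes\chi ,$$
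where $F_{J,\chi}\in\mathcal N^{\otimes J}$ and $\chi$ ranges over products of characters on the coordinates outside $J$. Then
$$(F_{J,\chi}\otimes\chi)*f_2=(F_{J,\chi}*G_{J,\chi})\otimes\chi,\qquad G_{J,\chi}(y_J)=\mathbb E_{y_{J^c}}f_2(y)\overline{\chi(y_{J^c})},$$
and these terms are again orthogonal. Pointwise, $|G_{J,\chi}|\le f_2^J$, the marginal density of $X_2$ on $J$. Hence
$$\|f_1*f_2\|^2\le\Big(\max_J\theta^{|J|}\|f_2^J\|^2\Big)\sum_{J,\chi}\theta^{|J|}\|F_{J,\chi}\|^2 .$$
The sum equals $\langle f_1,K_\pi^{\otimes n}f_1\rangle$. Since $0\preceq\theta I\preceq K_0$ and $0\preceq\Pi_0\preceq K_0$,
$$\theta^{|J|}\|f_2^J\|^2=\big\langle f_2,\big((\theta I)^{\otimes J}\otimes\Pi_0^{\otimes J^c}\big)f_2\big\rangle\le\langle f_2,K_0^{\otimes n}f_2\rangle .$$
This proves (9).

### B. Two single-letterization lemmas

For any sequences $O^n,Y^n$ and reference laws $\nu,\nu'$, put $U_i=(O^{i-1},Y_{i+1}^n)$. Telescoping the entropies $H(O^i,Y_{i+1}^n)$, as in [2], gives
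$$D(P_{O^n}\|\nu^n)-D(P_{Y^n}\|\nu'^n)=\sum_i\mathbb E\big[D(P_{O_i|U_i}\|\nu)-D(P_{Y_i|U_i}\|\nu')\big]. \tag{10}$$

**Lemma 3.** *Let $E,F$ be channels on $Q$ and let $\lambda\ge1$. If $\lambda D_E(p)\le D_F(p)+c$ for all $p$ on $Q$, then $\lambda D_E(P)\le D_F(P)+nc$ for all $P$ on $Q^n$.*

*Proof.* Let $O^n,Y^n$ be conditionally independent outputs of $E^n,F^n$, and take $\nu=uE$, $\nu'=uF$. The chain rule and convexity give $D_E(P)\le\sum_i\mathbb E D(P_{O_i|U_i}\|\nu)$. Add $\lambda-1$ times this to (10), and apply the hypothesis to each $P_{X_i|U_i}$. ∎

**Lemma 4.** *Let $1-\varepsilon_0\le r\le 1$ and $\nu=uE_\theta^\rho$. For every joint law of $(X^n,O^n)$,*
$$D(P_{O^n}\|\nu^n)\le2\,\mathbb E D\big(P_{O^n|X^n}\|(E_\theta^\rho)^n(\cdot|X^n)\big)+D_{E_r^\rho}(P_{X^n}). \tag{11}$$

*Proof.* We start with a scalar inequality. Put
$$\varphi(w)=w\log w-w+1,\qquad \Gamma(w)=w\log\frac{w}{1-\theta+\theta w}-(1-\theta)(w-1).$$
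Both functions and their first derivatives vanish at $1$, and
$$w\varphi''(w)=1,\qquad w\Gamma''(w)=\frac{(1-\theta)^2}{(1-\theta+\theta w)^2}.$$
So $\varepsilon_0=\Gamma(q)/\varphi(q)$ lies in $(0,1)$. The function $\xi=\Gamma-\varepsilon_0\varphi$ satisfies $\xi(1)=\xi'(1)=\xi(q)=0$, and $w\xi''(w)$ is strictly decreasing. It must therefore be convex on $[0,w_0]$ and concave on $[w_0,q]$ for some $w_0\in(1,q)$. Hence
$$\Gamma\ge\varepsilon_0\varphi\quad\text{on }[0,q]. \tag{12}$$

Now let $n=1$. Let $X\sim p$ have density $g$, and put $\bar g=\Pi_\rho g$ and $w=g/\bar g\in[0,q]$. Under the distribution with density $\bar g$, $w$ has mean one. Averaging (12) under it gives
$$\mathbb E_p\log(1-\theta+\theta w)\le(1-\varepsilon_0)\mathbb E_p\log w\le r\,\mathbb E_p\log w .$$
Let $\mu=pE_\theta^\rho$ and $k=\mathbb E D(P_{O|X}\|E_\theta^\rho(\cdot|X))$, which we may assume finite. Data processing gives $D(P_O\|\mu)\le k$. The variational formula for divergence, applied given $X$, gives
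$$\mathbb E\log\frac\mu\nu(O)\le k+\mathbb E_p\log(\theta g+(1-\theta)\bar g)\le k+\mathbb E_p\log\bar g+r\,\mathbb E_p\log w .$$
The last two terms sum to $D_{E_r^\rho}(p)$. Adding the two bounds proves (11) for $n=1$.

For general $n$, pass $X^n$ through $(E_r^\rho)^n$ with fresh noise to obtain $Y^n$. Use (10) with $\nu'=uE_r^\rho$, and apply the case $n=1$ given $U_i$. The $i$th summand is at most
$$2\,\mathbb E D\big(P_{O_i|X_i,U_i}\|E_\theta^\rho(\cdot|X_i)\big)\le2\,\mathbb E D\big(P_{O_i|X^n,O^{i-1}}\|E_\theta^\rho(\cdot|X_i)\big).$$
Here we used convexity and the independence of $Y^n$ and $O^n$ given $X^n$. Summing by the chain rule proves (11). ∎

### C. From order two to Shannon entropy

Fix $n$ and a law $P$ on $Q^n$. Let $P^{[N]}$ be $P^{\otimes N}$ conditioned on its type, over the alphabet $Q^n$, being within $N^{-1/3}$ of $P$. The conditioning event has probability tending to one.

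Pass $P^{[N]}$ through $N$ uses of $E=(E_\theta^\rho)^n$. A joint input–output type $\tau$ has probability at most $\exp(-ND(\tau_{O|X}\|E|\tau_X))$. An output type $\omega$ has $\nu^{nN}$-probability at least $\exp(-ND(\omega\|\nu^n)-o(N))$. Both output laws are uniform on each type class, so
$$\exp\Lambda_\rho(P^{[N]})=\sum_\omega\frac{\Pr(\omega)^2}{\nu^{nN}(\omega)} .$$
There are polynomially many types. For $r\ge1-\varepsilon_0$, Lemma 4 and continuity give
$$\Lambda_\rho(P^{[N]})\le N\max_\tau\big[D(\tau_O\|\nu^n)-2D(\tau_{O|X}\|E|\tau_X)\big]+o(N)\le ND_{E_r^\rho}(P)+o(N),$$
where the maximum is over types with $\tau_X$ within $N^{-1/3}$ of $P$.

Apply (9) to $P_{X_1}^{[N]}$ and $P_{X_2}^{[N]}$. The law of their coordinatewise product is within $o(1)$ of $P_{X_1\circ X_2}^{\otimes N}$ in total variation, so the two entropies differ by $o(N)$. Using $D\le D_2$, dividing by $N$ and letting $N\to\infty$, we get for $r_1,r_2\in[1-\varepsilon_0,1]$
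$$\begin{aligned}\Delta_1(X_1\circ X_2)&\le D_{E_{r_1}^\pi}(P_{X_1})+\Delta_{r_2}(X_2)\\&\le\Delta_{r_1}(X_1)+n(1-r_1)\log|A|+\Delta_{r_2}(X_2).\end{aligned}$$
The second line holds because revealing $\pi(x)$ at an erased position adds at most $\log|A|$ to the divergence.

Finally, apply this to the restrictions of $X_1,X_2$ to a fixed set $T$, with $r_i=a_i/b$. Averaging over a random $T$ of density $b$ gives (5). ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

### A. Proof of the achievability

If one user sends uniform noise, $S$ is uniform and independent of the other user's input, whose link is unaffected. Time division between the two such *jammed* modes achieves all pairs with $\sigma\le0$ under joint secrecy.

Now let (3) hold with $\sigma>0$. Put $\alpha=\log|A|$, $m=q/|A|$, and
$$\ell=a_1\min\{\sigma,\alpha\}+b(\sigma-\alpha)^+ ,$$
which is the right side of (3). Then $R_i\ge\ell\ge a_i\sigma$, and consequently $\sigma\le\log q$. Fix a small $\delta>0$.

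*1) Allocation.* Label each fiber of $\pi$ by $\mathbb Z_m$. A symbol then has an *upper part* in $A$ and a *lower part* in $\mathbb Z_m$. Declare the first $n_1$ upper parts and the first $n_2$ lower parts *shared*, where:

- $n_1=n$ if $\sigma\ge\alpha$, and $n_1=\lfloor n\sigma/\alpha\rfloor$ otherwise;
- $n_2=0$ if $\sigma\le\alpha$, and $n_2=\lfloor n(\sigma-\alpha)/\log m\rfloor$ otherwise.

The other parts have total logarithmic size $n(\log q-\sigma)+O(1)$. Assign user $i$ parts of total size $n(R_i/a_i-\sigma)+O(1)$. The other user fills these parts with fresh uniform noise. By ordinary erasure coding, they give user $i$ a *private link* of any rate below $R_i-a_i\sigma$.

*2) Codebook generation.* Put $k_1=\lceil a_1n_1\rceil$ and $k_2=\lceil bn_2+\delta n\rceil$. Uniformly random matrices over $\mathbb Z_q$ define homomorphisms
$$G_1:A^{k_1}\to A^{n_1},\qquad G_2:\mathbb Z_m^{k_2}\to\mathbb Z_m^{n_2}.$$
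The restriction of $G_l$ to $j$ given output positions is onto if those rows have full rank modulo every prime dividing $q$. This fails with probability at most $q2^{j-k_l}$.

*3) Encoding.* The message $M_i$ consists of $B_i=(B_i',B_i'')\in A^{k_1}\times\mathbb Z_m^{k_2}$, of rate $\ell+O(\delta)$, and a further message of rate $R_i-\ell$. User $i$ sends $G_1B_i'$ and $G_2B_i''$ in the shared parts. On its private link it sends the further message and a random hash of $B_i$ of rate $\ell-a_i\sigma+O(\delta)$. The total exceeds the link's rate by $O(\delta)$. The excess is sent in $O(\delta n)$ additional jammed channel uses.

*4) Reliability analysis.* With probability $1-e^{-\Omega(n)}$, for $l=1,2$, the receiver of $M_i$ gets at least $j_l=\lfloor a_in_l-\delta n\rfloor^+$ outputs of $G_l$, and the restriction to the first $j_l$ of them is onto. The candidates for $B_i$ then form a set of logarithmic size at most
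$$(k_1-j_1)\alpha+(k_2-j_2)\log m\le n(\ell-a_i\sigma)+O(\delta n).$$
A hash longer than this by $\delta n$ identifies $B_i$ with probability $1-e^{-\Omega(n)}$.

*5) Individual secrecy analysis.* Given both messages, the symbols of $S^n$ are independent. A symbol with no shared part is uniform on $Q$. A symbol with only its upper part shared is uniform on the fiber specified by $G_1(B_1'+B_2')$. A fully shared symbol is determined by $B_1,B_2$. So the private data do not otherwise affect the law of $S^n$.

With probability $1-e^{-\Omega(n)}$, the eavesdropper sees at most $bn_2+\delta n/2$ fully shared symbols, and $G_2$ restricted to them is onto. Fix such matrices and such an erasure pattern, and fix $M_1$. Then $G_1(B_1'+B_2')$ is uniform on the image of $G_1$. Given $B_2'$, user 2's lower parts at the observed fully shared positions are independent and uniform. The symbols of $S^n$ there are therefore independent and uniform on their fibers. Thus the law of $Z^n$ does not depend on $M_1$. The same argument applies to $M_2$.

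Each leakage is therefore $O(n)e^{-\Omega(n)}$ on average. Fix matrices and hashes for which errors and leakages vanish, and let $\delta\to0$.

### B. Proof of the converse

We drop the superscript $n$ on vectors. Let $T_i$ have density $a_i$. The receiver of $M_i$ can cancel its own input, so Fano's inequality gives $nR_i\le I(M_i;X_{i,T_i}|T_i)+o(n)$. Equivalently,
$$H(X_{i,T_i}|T_i,M_i)\le na_i\log q-\Delta_{a_i}(X_i)-nR_i+o(n). \tag{13}$$

For any vector $X$ and $T$ of density $r$, the chain rule gives
$$\tfrac1rH(X_T|T)=\sum_kH(X_k|X_{T\cap[k-1]},T\cap[k-1]),$$
which is nonincreasing in $r$ (Han's inequality). Let $T$ have density $c\in[a_1,b]$. The eavesdropper can simulate $(T,S_T)$. Using this monotonicity given $M_i$, and then (13),
$$\begin{aligned}I(M_1M_2;Z)&\ge nc\log q-\Delta_c(S)-\sum_iH(X_{i,T}|T,M_i)\\&\ge nc\sigma+\sum_i\frac c{a_i}\Delta_{a_i}(X_i)-\Delta_c(S)-o(n).\end{aligned} \tag{14}$$

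Take $c=a_1$. Conditioning on $X_2$ shows that $\Delta_{a_1}(S)\le\Delta_{a_1}(X_1)$, so $I(M_1M_2;Z)\ge na_1\sigma-o(n)$. This gives $\sigma\le0$ under joint secrecy. By Lemma 1 it gives $\min\{R_1,R_2\}\ge a_1\sigma$ under individual secrecy.

If $a_2\ge(1-\varepsilon_0)c$, then (14), Theorem 3 and Lemma 1 give
$$\min\{R_1,R_2\}\ge c\sigma-(c-a_1)\log|A|. \tag{15}$$
Taking $c=b$ completes the proof of Theorem 1. ∎

### C. Proof of Corollary 1

At the corner $\sigma=\log q$, so $\min\{R_1,R_2\}\ge a_1\sigma$ forces $a_1=a_2$. If $b>a_1$, take $c=\min\{b,a_1/(1-\varepsilon_0)\}>a_1$ in (15). This gives $|A|\ge q$, so $Q$ is an abelian group. Conversely, in the stated cases the corner satisfies (3). ∎

## Appendix D. Proof of Theorem 2

By symmetry, $D_W$ and $D_V$ are invariant under translations, and $D_W(p)=C$ for every point mass $p$. When $S$ is uniform, $I(U;Y)=\mathbb E D_W(P_{S|U})$, and likewise for $Z$. Any mixture of distributions can be given a uniform mean by applying a uniformly random element of the transitive group generated by the translations. Hence $\Phi$ is the lower boundary of the convex hull of the compact set $\{(D_W(p),D_V(p))\}$. It is convex and lower semicontinuous, the minimum defining it is attained, and $\Phi(0)=0$.

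Throughout, $t=R_1+R_2-C$.

### A. Proof of the achievability

For $t\le0$, time division between the jammed modes gives joint secrecy. This also proves achievability in part 3. Now take a pair in (4) with $t>0$, and let $U$ attain $\Phi(t)$.

Let $J\in\{1,2\}$ be a time-sharing variable. User $i$ has a code letter $B_i=(U_i,\tilde X_i)$, with independent $U_i\sim P_U$ and $\tilde X_i\sim u$. It sends a fresh sample of $P_{S|U=U_i}$ if $J=i$, and $\tilde X_i$ otherwise. Since $t\le R_i\le C$ and $R_1+R_2=C+t$, we can choose the law of $J$ so that
$$R_i=\Pr(J=i)\,t+\Pr(J\ne i)\,C,\qquad i=1,2 .$$
Each input is uniform given $J$. Translation invariance then gives, for $j\ne i$,
$$I(B_i;Y|X_j,J)=R_i,\qquad I(B_j;Z|B_i,J)=\Phi(t),\qquad P_{Z|B_i,J}=uV .$$

Draw $J^n$ and two codebooks of rates $R_i+\delta$, all i.i.d. The message $M_i$ is the codeword index. Send a part of $M_i$ of rate $2\delta$ in $O(\delta n)$ additional jammed uses, which leak nothing. The remaining rate $R_i-\delta$ is decodable by the random coding theorem.

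For secrecy we use soft covering [23]: if an i.i.d. codebook for a finite memoryless channel has rate above the mutual information, then the expected divergence of the output from its i.i.d. law tends to zero. Apply this to the channel $B_j\to(J,B_i,Z)$, noting that $R_j+\delta>\Phi(t)$. The resulting divergence bounds $I(M_i;Z^n|J^n,\text{codebooks})$, which therefore vanishes. Fix $J^n$ and the codebooks, and let $\delta\to0$.

For part 2, affine codes $M\mapsto MG+v$ over the field achieve the uniform-input rate $C$ [24, Sec. 6.2]. Let both users employ the same such code. By symmetry each receiver can cancel its own input, and $S^n=(M_1+M_2)G+2v$ is independent of each message. Smaller rates follow by treating part of a message as private randomness.

### B. Proof of the converse

Fano's inequality gives $R_i\le C$, which completes part 2. Drop the superscript $n$. Let $M=(M_1,M_2)$, let $Y$ be the output of $W^n$ on $S$, and put $\nu=uW^n$. For $j\ne i$ define $d_i=\mathbb E D(P_{Y|X_j}\|\nu)$. Then $I(X_i;Y|X_j)=nC-d_i$, and Fano's inequality gives
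$$I(X_i;Y|X_j,M_i)\le nC-d_i-nR_i+o(n).$$
The inputs are independent given $M$, so $I(S;Y|M)\le\sum_iI(X_i;Y|X_j,M_i)$. Therefore
$$\mathbb E D_W(P_{S|M})=nC-I(S;Y|M)\ge nt+d_1+d_2-o(n). \tag{16}$$

For part 3, convexity gives $D_W(P_S)\le d_1$. Degradedness and (16) then yield
$$I(M;Z)\ge I(M;Y)=\mathbb E D_W(P_{S|M})-D_W(P_S)\ge nt-o(n),$$
so joint secrecy forces $t\le0$.

For part 1, put $b=b(V)$ and $a=\min\{a(W),b\}$. Lemma 3 with $\lambda=1$ and $c=0$ gives $D_V(P_S)\le\Delta_b(S)$. Applied given $X_j$, it also gives $\Delta_a(X_i)\le d_i$. Since $|A|=1$, Theorem 3 yields
$$D_V(P_S)\le d_1+d_2, \tag{17}$$
which is trivial if $b=0$.

Let $x\mapsto\lambda x-c$ be an affine minorant of $\Phi$ with $\lambda\ge1$. Then $\lambda D_W(p)\le D_V(p)+c$ for all $p$. By Lemma 3, (16) and (17),
$$\begin{aligned}I(M;Z)&=\mathbb E D_V(P_{S|M})-D_V(P_S)\\&\ge\lambda(nt+d_1+d_2)-nc-(d_1+d_2)-o(n)\\&\ge n(\lambda t-c)-o(n).\end{aligned}$$
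Lemma 1 gives $\min\{R_1,R_2\}\ge\lambda t-c$.

Let $t>0$. If $\Phi(t)\le t$, then (4) holds because $R_i\le C$ implies $\min\{R_1,R_2\}\ge t$. Otherwise $\Phi(t)$ is the supremum of the values at $t$ of those affine minorants that exceed $t$ there. All of these have slope greater than one, since $\Phi(0)=0$. Hence $\min\{R_1,R_2\}\ge\Phi(t)$. ∎

### C. The bound used in Section IV-B

If $p$ has density $g$, then $D(p\|u)=\mathbb E_u\varphi(g)$ and $D_W(p)=\mathbb E_u\varphi(\gamma+(1-\gamma)g)$. The function
$$\xi(w)=\varphi(\gamma+(1-\gamma)w)-\varphi(\gamma)\varphi(w)$$
has $\xi(0)=\xi(1)=\xi'(1)=0$, and $w\xi''(w)$ is strictly increasing. It is therefore concave up to some point of $(0,1)$ and convex afterwards, so $\xi\ge0$. Thus $a(W)\ge\varphi(\gamma)=1-\gamma\log(e/\gamma)$. ∎
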